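\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\LS}{\mathrm{LSI}}

\title{Log-Sobolev Inequalities, Lyapunov Stability and\\ Sampling from a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naeem and Pajic showed that an exponential Lyapunov condition gives a transport-entropy inequality for the invariant measure of a random dynamical system. We prove that, under a scaling condition on the transition density, it gives a \emph{logarithmic Sobolev inequality for the law of the whole trajectory, with a constant independent of its length}. The dynamics need not be contractive or continuous, and the transition kernels need not have a uniform transport constant. The result covers stable piecewise affine systems with Gaussian noise, arbitrary conic switching, and neural network feedback. For piecewise affine systems we also prove the converse: finite $\ell^2$ gain, an exponential Lyapunov function, Gaussian concentration of the average reward $|x|$, and horizon-free Talagrand and log-Sobolev inequalities are all equivalent. Without the scaling condition the log-Sobolev constant can grow exponentially, even for smooth bounded dynamics.
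\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
In policy evaluation and system identification one often observes a single run of a closed loop, and knows only that the loop is stable. Naeem and Pajic \cite{NP} treat this problem with transport-entropy (T-E) inequalities. They obtain concentration along one trajectory when the kernel is a Wasserstein contraction and has a uniform T-E constant. Switched linear dynamical systems (SLDSs) are generally discontinuous, and hence not Euclidean contractions. For such systems they introduce an exponential Lyapunov condition, and deduce a T-E inequality for each one-time marginal and for the invariant measure. Their guarantees then require independent runs, and they leave the law of the trajectory open. They also point out how hard it is to verify the stronger, dimension-free inequality in the Euclidean metric on trajectories. We obtain that stronger inequality from their Lyapunov condition, for a class of kernels that includes the polyhedral and conic SLDSs.

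\paragraph{Related work.}
Djellout, Guillin and Wu \cite{DGW} and Blower and Bolley \cite{BB} proved horizon-free Talagrand and log-Sobolev inequalities for contractive chains. For $x_{t+1}=f(x_t)+\xi_t$ with Lipschitz constant above one, the bound of \cite[Proposition 4.1]{BB} is exponential in the horizon, and it does not apply to discontinuous $f$. Recent work on diffusions without global dissipativity still derives concentration from long-time contraction \cite{Mon}. Other results restrict the observable: to convex functions of bounded, uniformly mixing chains \cite{Sam}, to bounded differences for geometrically ergodic chains \cite{DG,HLMV}, or to time averages under transport-information or hypercontractivity assumptions \cite{WW,NP2}. The dimension-free log-Sobolev inequality announced in \cite{OAI} concerns log-concave measures, which the laws studied here generally are not.

A trajectory is also a one-dimensional spin system. Zegarlinski \cite{Zeg} proved uniform log-Sobolev inequalities for a class of unbounded spin chains with smooth interactions. For switched systems, even the one-site conditional laws can have unbounded constants. Papageorgiou \cite{Pap} allows such non-uniformity, but assumes small coupling and a log-Sobolev inequality for the five-site marginals. We know of no earlier horizon-free Talagrand or log-Sobolev inequality for the switched systems considered here.

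Several of our tools are borrowed. Weighted $L^2$ bounds as a route to log-Sobolev inequalities come from \cite{HZ,CGW}. The two-block and bisection argument in Lemma~\ref{lm:at} is that of \cite{Cesi,DPP}. Our random marks are in the spirit of Nummelin's splitting \cite{Num}, and the excursion estimates in Lemma~\ref{lm:fb} are in the spirit of Ruelle's \cite{Rue}. The new step is to combine the marks with a dilation, so as to remove a defect proportional to the horizon.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, both on $\R^n$ and on $(\R^n)^N$. Relative entropy is $\Ent(\nu\|\mu)$. For a finite measure $m$ and $F\ge0$, set
\[
\Ent_m(F)=\inf_{s>0}\int\Big(F\log\frac Fs-F+s\Big)dm,\qquad
\Var_m(g)=\inf_{s\in\R}\int(g-s)^2dm .
\]
For a probability measure these are the usual entropy and variance. Both are homogeneous, monotone and superadditive in $m$. Test functions $g$ are $C^1$ and bounded, with bounded gradient. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the length of a path, on a test function, or on values being conditioned on.

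\subsection{Problem Statement}

Let $(x_t)$ be a Markov chain on $\R^n$ with kernel $P(x,dy)=p(x,y)\,dy$, where $p=e^{-U}$ and $U$ is Borel. Let $\mu^N$ be the law of $(x_1,\dots,x_N)$ from a fixed $x_0$. The exponential Lyapunov condition of \cite{NP}, which was inspired by \cite{BV}, asks that for some $0<\beta<\alpha$,
\begin{equation}\label{eq:L}
\int e^{\alpha|y|^2}P(x,dy)\le Ce^{\beta|x|^2}\qquad\text{for all }x .
\end{equation}
Write $\pi$ for the invariant measure. We address three questions.
\begin{itemize}
\item Does \eqref{eq:L} give, for all $N\ge1$, $\epsilon>0$ and $1$-Lipschitz rewards $r$,
\begin{equation}\label{eq:conc}
\mu^N\Big[\Big|\frac1N\sum_{t=1}^N r(x_t)-\pi(r)\Big|>\epsilon\Big]\le2e^{-N\epsilon^2/K}\ ?
\end{equation}
\item Does it give concentration, uniformly in $N$, for every Euclidean Lipschitz function of the trajectory?
\item Exactly which notion of stability is needed?
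\end{itemize}

\subsection{Contribution and Main Results}
\begin{itemize}
\item For kernels that are \emph{regular} in the sense of Definition~\ref{df:reg}, condition \eqref{eq:L} implies a log-Sobolev inequality for $\mu^N$ with a constant independent of $N$ (Theorem~\ref{th:main}). The conclusion of \cite{NP} thus passes from one-time marginals to trajectories, and from $\mathcal T_1$ to log-Sobolev. The first two questions have positive answers for these kernels.
\item Piecewise affine systems with Gaussian noise are regular, whatever their discontinuities. For them, finite $\ell^2$ gain is necessary and sufficient for each of these inequalities (Theorem~\ref{th:iff}).
\item Regularity is an additional hypothesis relative to \cite{NP}, and it cannot simply be removed. For $f(x)=2\sin x$ the log-Sobolev constant grows exponentially in $N$. For an SLDS with general Borel regions, Talagrand's inequality can fail at $N=2$ (Proposition~\ref{pr:cx}).
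\end{itemize}

\paragraph{Outline of paper.}
Section~\ref{sec:tools} cuts a trajectory at random times, proves an inequality for the pieces, and shows that entropy tensorizes approximately for the process of cuts. Section~\ref{sec:main} proves the main theorem and turns to switched systems. Section~\ref{sec:end} discusses what remains open.

\section{Tensorization without Contraction via Random Marks}\label{sec:tools}

\subsection{Preliminaries}

\begin{definition}
A probability measure $\mu$ on $(\R^n)^N$ satisfies $\LS(C)$ if
\[
\Ent_\mu(g^2)\le2C\int|\nabla g|^2d\mu\qquad\text{for all }g.
\]
For $i=1,2$, it satisfies $\mathcal T_i(C)$ if $\mathcal W_i(\nu,\mu)\le\sqrt{2C\Ent(\nu\|\mu)}$ for all $\nu$. Here $\mathcal W_2$ is the quadratic Wasserstein distance for the Euclidean norm, and $\mathcal W_1$ is the Wasserstein distance of order one for the metric $\sum_t|x_t-y_t|$.
\end{definition}

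We use the following standard facts; see \cite{BGL} for the first two.
\begin{enumerate}
\item[(F1)] Entropy is convex in $F$, and $\Ent(F)=\Ent(\E[F|\mathcal G])+\E\Ent(F|\mathcal G)$. Under a product measure it tensorizes: $\Ent(F)\le\sum_t\E\Ent(F\,|\,x_s,\,s\ne t)$.
\item[(F2)] (Rothaus.) If $u$ is $g$ minus its $m$-average, then $\Ent_m(g^2)\le\Ent_m(u^2)+2\Var_m(g)$.
\item[(F3)] $\LS(C)$ implies $\mathcal T_2(C)$, which implies a Poincar\'e inequality \cite{OV,BoGL}. By Cauchy--Schwarz, $\mathcal T_2(C)$ implies $\mathcal T_1(CN)$. Either inequality $\mathcal T_i(C)$ gives $\mu[|F-\mu F|>\epsilon]\le2e^{-\epsilon^2/2C}$ for all $F$ that are $1$-Lipschitz in the corresponding metric \cite{BG}.
\item[(F4)] (Harris' theorem \cite{HM}.) Suppose $W\ge1$ and $PW\le W/2+C$. Suppose also that on each sublevel set of $W$ the measures $P(x,\cdot)$ dominate a common nonzero measure. Then there is a unique invariant law $\pi$, $\pi(W)<\infty$, and for some $\kappa<1$ we have $|P^k\varphi-\pi(\varphi)|\le C\kappa^kW$ whenever $|\varphi|\le W$.
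\end{enumerate}

\subsection{Regular Kernels and Exponential Lyapunov Functions}

Regularity says that shrinking a transition by a factor $1-h$ reduces its cost $U$ by at least that factor, up to $O(h)$. The basic example is $\Phi_h(x)=(1-h)x$.

\begin{definition}\label{df:reg}
The kernel is \emph{regular} if there are $B\ge1$ and Borel maps $\Phi_h:\R^n\to\R^n$, defined for all small $h>0$, such that for all $x,y$:
\begin{enumerate}
\item[(R1)] $U(x,y)\ge-B$, and $U(x,y')\le U(x,y)+B(1+|x|+|y|)$ when $|y'-y|\le1$;
\item[(R2)] $|\Phi_h(x)-x|\le Bh(1+|x|)$, and $\int\varphi\circ\Phi_h\,dx\le e^{Bh}\int\varphi\,dx$ for Borel $\varphi\ge0$;
\item[(R3)] for $i,j\in\{0,1\}$, with $\Phi_h^0$ the identity and $\Phi_h^1=\Phi_h$,
\[
U(\Phi_h^ix,\Phi_h^jy)\le(1-h)U(x,y)+Bh\big(1+(1-i)|x|^2+(1-j)|y|^2\big).
\]
\end{enumerate}
\end{definition}

No continuity in $x$ is required. From (R1) and the case $i=j=0$ of (R3),
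\begin{equation}\label{eq:pb}
e^{-B(1+|x|^2+|y|^2)}\le p(x,y)\le e^B .
\end{equation}
Stability will enter through the following \emph{energy bound}, for all $k$ and $z_0,\dots,z_k$:
\begin{equation}\label{eq:E}
\sum_{t=1}^kU(z_{t-1},z_t)\ge c\sum_{t=1}^k|z_t|^2-C(k+|z_0|^2).
\end{equation}
We call $V$ an \emph{exponential Lyapunov function} if
\begin{equation}\label{eq:V}
c|x|^2\le V(x)\le C(1+|x|^2),\qquad Pe^V(x)\le e^{V(x)-c|x|^2+C}.
\end{equation}
This is a drift condition of Donsker--Varadhan type \cite{KM}. Condition \eqref{eq:L} is the case $V=\alpha|x|^2$.

\begin{lemma}\label{lm:lyap}
For a regular kernel, \eqref{eq:L} implies \eqref{eq:E}. In turn, \eqref{eq:E} implies
\begin{equation}\label{eq:M}
\E_x\exp\Big(c_1\sum_{t=1}^k|x_t|^2\Big)\le e^{C_1(k+|x|^2)}
\end{equation}
for some $c_1,C_1>0$, and the existence of $V$ satisfying \eqref{eq:V}. Moreover, (F4) applies to $W=e^{\theta V}$ for each $\theta\in(0,1]$.
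\end{lemma}

\begin{proof}
Restrict the integral in \eqref{eq:L} to the unit ball about $y$ and use (R1). This gives
\[
U(x,y)\ge\alpha|y|^2-\beta|x|^2-C(1+|x|+|y|)\ge\alpha'|y|^2-\beta'|x|^2-C
\]
with $\beta<\beta'<\alpha'<\alpha$. Summing along a path proves \eqref{eq:E}. Gaussian integration turns \eqref{eq:E} into \eqref{eq:M}. Define
\[
e^{V(x)}=\sum_{k\ge0}e^{-(C_1+1)k}\,\E_x\exp\Big(c_1\sum_{t=0}^k|x_t|^2\Big).
\]
Then $c_1|x|^2\le V\le C(1+|x|^2)$ and $e^V=e^{c_1|x|^2}(1+e^{-C_1-1}Pe^V)$, which gives \eqref{eq:V}. By Jensen's inequality, $PW\le e^{\theta(C-c|x|^2)}W\le W/2+C$. Sublevel sets of $W$ are bounded, so \eqref{eq:pb} provides the minorization.
\end{proof}

For the rest of this section, the kernel is regular and satisfies \eqref{eq:E}.

\subsection{Defective Inequalities for Bridges}

To allow a free right endpoint, add a symbol $\partial$ with $U(\cdot,\partial)=0$ and $|\partial|=0$. The \emph{bridge} of length $k\ge1$ from $a\in\R^n$ to $b\in\R^n\cup\{\partial\}$ is the probability measure $\lambda\propto e^{-H}dx$ on $(\R^n)^k$, where
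\[
H(x)=U(a,x_1)+U(x_1,x_2)+\dots+U(x_k,b).
\]
Put $\ell=k+|a|^2+|b|^2$. By \eqref{eq:pb} and \eqref{eq:E},
\begin{equation}\label{eq:H}
c|x|^2-C\ell\le H(x)\le C(|x|^2+\ell),\qquad\text{and hence}\qquad
\Big|\log\frac{d\lambda}{dx}\Big|\le C(|x|^2+\ell).
\end{equation}

\begin{lemma}\label{lm:bridge}
There is $D\ge1$, independent of $k,a,b$, such that
\begin{align}
\int|x|^2g^2d\lambda&\le D\int|\nabla g|^2d\lambda+D\ell\int g^2d\lambda,\label{eq:hardy}\\
\Ent_\lambda(g^2)&\le D\int|\nabla g|^2d\lambda+D\ell\int g^2d\lambda,\label{eq:def}\\
\Var_\lambda(g)&\le e^{D\ell}\int|\nabla g|^2d\lambda.\label{eq:poin}
\end{align}
\end{lemma}

\begin{proof}
It suffices to prove each inequality with its own constant.

\emph{Proof of \eqref{eq:hardy}.} Let $\Phi_h$ act on each of $x_1,\dots,x_k$. By (R3), $H\circ\Phi_h\le(1-h)H+Ch\ell$. Apply (R2) in each coordinate to $g^2e^{-H}$, and use $e^{hH}\ge1+hH$. We obtain
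\[
\int(g^2\circ\Phi_h)(1+hH)\,d\lambda\le e^{Ch\ell}\int g^2d\lambda .
\]
Subtract $\int g^2\circ\Phi_h\,d\lambda$, divide by $h$ and let $h\to0$. Since $|\Phi_hx-x|\le Bh(\sqrt k+|x|)$ and $\lambda$ has Gaussian tails, all integrands are dominated, and
\[
\int Hg^2d\lambda\le C\ell\int g^2d\lambda+2B\int(\sqrt k+|x|)\,|g|\,|\nabla g|\,d\lambda .
\]
The lower bound on $H$ and Young's inequality give \eqref{eq:hardy}.

\emph{Proof of \eqref{eq:def}.} First take $k=1$. The density $q$ of $\lambda$ satisfies $|\log q|\le\psi$, where $\psi(y)=C(\ell+|y|^2)$. Normalize $g$ so that $\nu=g^2\lambda$ is a probability measure, and put $J=\int|\nabla g|^2d\lambda$. The function $u=ge^{-\psi}$ satisfies $u^2+|\nabla u|^2\le C(g^2+|\nabla g|^2)q$. Jensen's inequality and the Sobolev embedding $H^1(\R^n)\subset L^{2+2/n}$ give
\[
\frac1n\Ent(\nu\|\lambda)-5\nu(\psi)
\le\int\log\frac{|u|^{2+2/n}}{g^2q}\,d\nu
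\le\log\int|u|^{2+2/n}dy\le C(1+J).
\]
Let $\gamma$ be the standard Gaussian measure on $\R^n$. By \eqref{eq:H}, it follows that $\Ent(\nu\|\gamma)\le C(J+\ell+\nu(|y|^2))$.

For general $k$, the conditional law of $x_t$ given the other coordinates is a bridge of length one, with $\ell$ replaced by $1+|x_{t-1}|^2+|x_{t+1}|^2$. Apply the last bound to the conditional laws of the probability measure $\nu=g^2\lambda$, and tensorize under $\gamma^{\otimes k}$:
\[
\Ent(\nu\|\gamma^{\otimes k})\le C\Big(\int|\nabla g|^2d\lambda+\ell+\nu(|x|^2)\Big).
\]
By \eqref{eq:H}, the same bound holds for $\Ent(\nu\|\lambda)$. Now use \eqref{eq:hardy}.

\emph{Proof of \eqref{eq:poin}.} Let $S=\{|x|^2\le2D\ell\}$, with $D$ from \eqref{eq:hardy}. Let $u$ be $g$ minus its Lebesgue average on $S$. Bounding the integral over $S^c$ by \eqref{eq:hardy} gives
\[
\int u^2d\lambda\le2\int_Su^2d\lambda+\int|\nabla g|^2d\lambda .
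\]
On $S$, the density of $\lambda$ lies between $e^{-C\ell}$ and $e^{C\ell}$. The Poincar\'e constant of a Euclidean ball is at most its squared diameter, and \eqref{eq:poin} follows.
\end{proof}

\subsection{Removing the Defect}

Fix $M=2D+6$ and $R\ge\max(4M,|x_0|)$. From now on, $c$ and $C$ may depend on $R$. It is essential that $D$ does not. Choose a smooth $w:\R^n\to[e^{-M},1]$ with
\[
w=e^{-M}\text{ on }\{|x|\le R/2\},\qquad w=1\text{ on }\{|x|\ge R\},\qquad|\nabla\log w|\le1 .
\]
Given the trajectory, \emph{mark} each time $t$ independently with probability $1-w(x_t)$. At a marked time, $|x_t|\le R$.

Let $\Omega(x_1,\dots,x_k)$ be the probability that at most one of $k$ times is marked. As a function of one coordinate it has the form $p_0+p_1w(x_t)$, where $p_i$ is the probability of exactly $i$ marks at the other times. Therefore
\begin{equation}\label{eq:Om}
|\nabla\log\Omega|^2\le k,\qquad e^{-Mk}\le\Omega\le(k+1)e^{-M(j-1)},
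\end{equation}
where $j$ is the number of coordinates with $|x_t|\le R/2$.

\begin{lemma}\label{lm:block}
For every bridge with $|a|,|b|\le R$,
\[
\Ent_{\Omega\lambda}(g^2)+k\Var_{\Omega\lambda}(g)\le C\int(\Omega+e^{-k})|\nabla g|^2d\lambda .
\]
\end{lemma}

\begin{proof}
Here $k\le\ell\le k+2R^2$. Put $J=\int\Omega|\nabla g|^2d\lambda$, and let $u$ be $g$ minus any constant. By \eqref{eq:Om}, $|\nabla(\sqrt\Omega u)|^2\le2\Omega|\nabla g|^2+k\Omega u^2/2$. Lemma~\ref{lm:bridge} then gives
\begin{equation}\label{eq:cut}
\max\Big\{\int|x|^2\Omega u^2d\lambda,\ \Ent_\lambda(\Omega u^2)\Big\}\le2DJ+2D\ell\int\Omega u^2d\lambda .
\end{equation}
Take first $u=g-\lambda(g)$ and $S=\{|x|^2\le4D\ell\}$. Bounding the integral over $S^c$ by \eqref{eq:cut}, we get
\[
\Var_{\Omega\lambda}(g)\le\int\Omega u^2d\lambda\le\frac Jk+2\big(\sup_S\Omega\big)\Var_\lambda(g).
\]
Since $R^2\ge32D$, a point of $S$ has at most $16D\ell/R^2\le k/2+32D$ coordinates of norm greater than $R/2$. So $\sup_S\Omega\le C(k+1)e^{-(D+3)k}$ by \eqref{eq:Om}. Together with \eqref{eq:poin}, this proves the bound on $k\Var_{\Omega\lambda}(g)$.

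Next, center $u$ under $\Omega\lambda$. Since $\lambda(\Omega)\le1$,
\[
\Ent_{\Omega\lambda}(u^2)=\Ent_\lambda(\Omega u^2)+\int\Omega u^2\log\frac{\lambda(\Omega)}\Omega\,d\lambda
\le2DJ+(2D\ell+Mk)\Var_{\Omega\lambda}(g).
\]
Apply (F2) and the variance bound.
\end{proof}

\subsection{Approximate Tensorization for the Marked Process}

For $1\le t\le N$, set $Y_t=x_t$ if $t$ is marked, and $Y_t=*$ otherwise. We write $Y_{\ne t}$ for all coordinates but the $t$-th. Densities are taken with respect to the finite measure $(1-w(y))dy+\delta_*$ in each coordinate. The density of any family of coordinates of $Y$ is obtained by integrating $\prod_tp(x_{t-1},x_t)$ against $\delta_{y_t}$ at its marked times, $w(x_t)dx_t$ at its unmarked times, and $dx_t$ at all other times.

Let $\sigma_u$ be the law of $x_u$ given $Y_1,\dots,Y_u$, with $\sigma_0=\delta_{x_0}$. Let $\Lambda_v(x)$ be the density of $(Y_v,\dots,Y_N)$ given $x_{v-1}=x$, divided by its value at $x=0$. Put $\Lambda_{N+1}=1$. Fix $\theta\in(0,1]$ so small that $W=e^{\theta V}\le Ce^{c_1|x|^2/2}$.

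\begin{lemma}\label{lm:fb}
Uniformly in $N,u,v$ and the observed values,
\[
\sigma_u(W)\le C,\qquad ce^{-B|x|^2}\le\Lambda_v(x)\le CW(x).
\]
\end{lemma}

\begin{proof}
\emph{Forward bound.} Let $u-j$ be the last marked time up to $u$, or $0$ if there is none. Let $a$ be the state at that time, so $|a|\le R$. Then
\[
\sigma_u(\varphi)=Z_j^{-1}\,\E_a[w(x_1)\cdots w(x_j)\varphi(x_j)],
\]
and the normalizing constants satisfy $Z_j\ge e^{-Mi}Z_{j-i}$. Take $\rho\ge R$ and split according to the last time $j-i$ at which the norm is at most $\rho$. By \eqref{eq:M},
\begin{align*}
\sigma_u\big(e^{c_1|x|^2/2}\big)
&\le e^{c_1\rho^2/2}+\sum_{i\ge1}e^{Mi}\sup_{|x|\le\rho}\E_x\big[e^{c_1|x_i|^2/2};\ |x_1|,\dots,|x_i|>\rho\big]\\
&\le e^{c_1\rho^2/2}+\sum_{i\ge1}e^{Mi-c_1\rho^2i/2+C_1(i+\rho^2)} .
\end{align*}
The series converges for a large fixed $\rho$.

\emph{Backward bounds.} Suppose $(Y_v,\dots,Y_N)$ begins with exactly $j\ge0$ stars, followed by $b$. Take $b=\partial$ if nothing follows. Up to a factor independent of $x$, $\Lambda_v$ equals
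\[
G_j(x)=\E_x[w(x_1)\cdots w(x_j)\,p(x_j,b)].
\]
For $\rho\ge R$, put $a_i=\int_{|z|\le\rho}w(z)G_{j-i}(z)dz$ for $1\le i\le j$, and $a_{j+1}=1$. Let $\tau$ be the first $t\ge1$ with $|x_t|\le\rho$. Splitting according to $\min(\tau,j+1)$, and using $w\le1$ and $p\le e^B$, gives
\[
G_j(x)\le e^B\sum_{i=1}^{j+1}\Pb_x(\tau\ge i)\,a_i .
\]
In the other direction, start from any $x'$ and restrict $x_1,\dots,x_{i-1}$ to the unit ball. By \eqref{eq:pb},
\[
G_j(x')\ge c_\rho\,e^{-B|x'|^2-C_2i}\,a_i\qquad(1\le i\le j+1),
\]
where $C_2$ does not depend on $\rho$. For $\delta\in(0,1]$, Markov's and Jensen's inequalities and \eqref{eq:M} give
\[
\Pb_x(\tau\ge i)\le\exp\big(-\delta c_1\rho^2(i-1)+\delta C_1(i+|x|^2)\big).
\]
Choose $\delta$ so that $e^{\delta C_1|x|^2}\le W(x)$ for all $x$, and then $\rho$ so that $\delta c_1\rho^2>C_2+\delta C_1$. Summing over $i$ yields $G_j(x)\le CW(x)e^{B|x'|^2}G_j(x')$. Take $x'=0$ for the upper bound and $x=0$ for the lower bound.
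\end{proof}

\begin{lemma}\label{lm:at}
For all $t$, we have $c\le\Pb(Y_t=*\,|\,Y_{\ne t})\le1-c$. For every bounded $F=F(Y)\ge0$,
\begin{equation}\label{eq:at}
\Ent(F)\le C\sum_{t=1}^N\E\Ent(F\,|\,Y_{\ne t}).
\end{equation}
\end{lemma}

\begin{proof}
\emph{One site.} As a function of $y_t$, the density of $Y$ is proportional to
\[
\sigma_{t-1}\big(p(\cdot,y_t)\big)\Lambda_{t+1}(y_t)\quad\text{if }y_t\ne*,\qquad
\sigma_{t-1}\big(P(w\Lambda_{t+1})\big)\quad\text{if }y_t=* .
\]
Both lie in $[c,C]$. This follows from Lemma~\ref{lm:fb} and \eqref{eq:pb}, since $|y_t|\le R$, $PW\le CW$, and $\sigma_{t-1}$ gives mass at least $1/2$ to a fixed ball. So changing one coordinate changes the density by a bounded factor, which proves the first claim.

Let $\Gamma(k)$ be the best constant in \eqref{eq:at} for all conditional laws of $Y_I$ given $Y_{I^c}$, over all $N$ and all intervals $I$ of at most $k$ sites. Such a law is within a factor $C^k$ of a product measure. Tensorization and the variational definition of entropy therefore give $\Gamma(k)<\infty$. It remains to bound $\Gamma$ uniformly.

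\emph{Two blocks.} Let $v=u+d+1$. The joint density of $(Y_{\le u},Y_{\ge v})$ is a function of $y_{\le u}$, times a function of $y_{\ge v}$, times
\[
\sigma_u(P^d\Lambda_v)=\pi(\Lambda_v)\big(1+O(\kappa^d)\big).
\]
Here we used (F4) and Lemma~\ref{lm:fb}, which also gives $\pi(\Lambda_v)\ge c$.

Let $Q$ be a conditional law on $I$, and let a gap of $d$ sites separate the rest of $I$ into $I'$ and $I''$. For large $d$, it follows that the density of $(Y_{I'},Y_{I''})$ relative to the product of its marginals is within $\varepsilon=C\kappa^d$ of $1$. Suppose $Q(F)=1$, and put $F'=Q[F|Y_{I'}]$ and $F''=Q[F|Y_{I''}]$. The entropy inequality and Pinsker's inequality give
\[
\Ent_QF'+\Ent_QF''-\Ent_QF\le\log Q(F'F'')
\le\varepsilon\|F'-1\|_1\|F''-1\|_1\le2\varepsilon\Ent_QF .
\]
By the chain rule,
\begin{equation}\label{eq:two}
(1-2\varepsilon)\Ent_QF\le Q\Ent(F|Y_{I'})+Q\Ent(F|Y_{I''}).
\end{equation}

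\emph{Bisection.} Let $|I|=k$ be large and $d=\lfloor\sqrt k\rfloor$. The middle third of $I$ contains at least $\sqrt k/4$ disjoint gaps of $d$ sites. For each gap, the intervals $I\setminus I'$ and $I\setminus I''$ have at most $3k/4$ sites and overlap only in the gap. Apply the definition of $\Gamma(3k/4)$ to the right side of \eqref{eq:two}, and average over the gaps. The constant for $I$ is then at most $(1-2\varepsilon)^{-1}(1+4/\sqrt k)\Gamma(3k/4)$. The same argument applies to every length between $3k/4$ and $k$. Hence $\Gamma(k)\le(1+C/\sqrt k)\Gamma(3k/4)$ for large $k$, and iteration shows that $\Gamma$ is bounded.
\end{proof}

\section{Concentration for Nonlinear Random Dynamical Systems: The Whole Trajectory}\label{sec:main}

\begin{theorem}\label{th:main}
Let $P$ be regular and satisfy the exponential Lyapunov condition \eqref{eq:L}, or more generally the energy bound \eqref{eq:E}. Then there is $C<\infty$ such that
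\[
\Ent_{\mu^N}(g^2)\le2C\int|\nabla g|^2d\mu^N\qquad\text{for all }N\ge1\text{ and all }g .
\]
The constant depends only on $n$, the constants in the hypotheses, and an upper bound on $|x_0|$. The same inequality holds for the stationary trajectory.
\end{theorem}

\begin{proof}
Regard the times $0$ and $N+1$ as marked, with $x_{N+1}=\partial$. For an interval $I\subset\{1,\dots,N\}$, let $A_I$ be the event that both times adjacent to $I$ are marked. Let $\lambda_I$ be the law of $x_I$ given all states and marks outside $I$. On $A_I$, it is a bridge whose endpoints have norm at most $R$. Write $\Omega_I=\Omega(x_I)$. We first prove
\begin{equation}\label{eq:fact}
\Ent_{\mu^N}(g^2)\le C\sum_I\E\Big[\one_{A_I}\Big(\Ent_{\Omega_I\lambda_I}(g^2)+|I|\Var_{\Omega_I\lambda_I}(g)\Big)\Big].
\end{equation}
With $F=\E[g^2|Y]$, the chain rule gives $\Ent(g^2)=\E\Ent(g^2|Y)+\Ent(F)$. We bound the two terms in turn.

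\emph{Step 1: between the marks.} Given $Y$, the states on the maximal unmarked intervals are independent. On such an interval $I$, their law is proportional to $\chi_I\lambda_I$, where $\chi_I=\prod_{s\in I}w(x_s)$. The normalizing constant $\lambda_I(\chi_I)$ is the conditional probability that $I$ has no mark. So tensorization and homogeneity give
\[
\E\Ent(g^2|Y)\le\sum_I\E\big[\one_{A_I}\Ent_{\chi_I\lambda_I}(g^2)\big].
\]
Since $\chi_I\le\Omega_I$, this is bounded by the right side of \eqref{eq:fact}.

\emph{Step 2: the marks.} Fix $t$. Let $I_t$ be the largest interval containing $t$ with no mark except possibly at $t$. It is determined by $Y_{\ne t}$. Let $Q$ be the law of $(x_{I_t},Y_t)$ given $Y_{\ne t}$ and the states outside $I_t$. By the Markov property, $Q$ depends only on $Y_{\ne t}$. Thus $F$ is an average of $Q[g^2|Y_t]$ over the outside states, under a law that does not depend on $Y_t$. By convexity,
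\[
\E\Ent(F|Y_{\ne t})\le\E\Ent_Q\big(Q[g^2|Y_t]\big).
\]
Let $\eta=\one_{Y_t\ne*}$ and $\bar g=Q[g^2|\eta]^{1/2}$. Since $Y_t$ is constant on $\{\eta=0\}$, the chain rule gives
\[
\Ent_Q\big(Q[g^2|Y_t]\big)\le\Ent_Q(\bar g^2)+\Ent_{\eta Q}(g^2).
\]
By Lemma~\ref{lm:at}, each value of $\eta$ has $Q$-probability at least $c$. The two-point log-Sobolev inequality therefore gives $\Ent_Q(\bar g^2)\le C\Var_Q(\bar g)$. Also $\Var_Q(\bar g)\le\Var_Q(g)$, because $Q(\bar g^2)=Q(g^2)$ and $Q(\bar g)\ge|Q(g)|$.

On $\{I_t=I\}$, the $x_I$-marginal of $Q$ is proportional to $\chi_{I\setminus t}\lambda_I$. Its normalizing constant is the conditional probability that $I\setminus\{t\}$ has no mark. Hence
\[
\E\Ent(F|Y_{\ne t})\le\sum_{I\ni t}\E\Big[\one_{A_I}\Big(C\Var_{\chi_{I\setminus t}\lambda_I}(g)+\Ent_{(1-w(x_t))\chi_{I\setminus t}\lambda_I}(g^2)\Big)\Big].
\]
Now $\chi_{I\setminus t}\le\Omega_I$ and $\sum_{t\in I}(1-w(x_t))\chi_{I\setminus t}\le\Omega_I$. Sum over $t$, using monotonicity for the variances and superadditivity for the entropies. Together with \eqref{eq:at}, this proves \eqref{eq:fact}.

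\emph{Step 3: summation.} Apply Lemma~\ref{lm:block} to each term of \eqref{eq:fact}:
\[
\Ent_{\mu^N}(g^2)\le C\,\E\sum_I\Big(\one_{A_I}\one_{\{I\text{ has at most one mark}\}}+e^{-|I|}\Big)\sum_{s\in I}|\nabla_sg|^2 .
\]
A given time $s$ belongs to at most three intervals that have marked neighbours and contain at most one mark. Also $\sum_{I\ni s}e^{-|I|}\le\sum_kke^{-k}<1$. So the right side is at most $4C\,\E|\nabla g|^2$.

For the stationary trajectory, apply the inequality to $g(x_{j+1},\dots,x_{j+N})$ and let $j\to\infty$. The laws converge in total variation by (F4).
\end{proof}

\begin{corollary}\label{co:conc}
Under the hypotheses of Theorem~\ref{th:main}, $\pi$ and all $P^k(x_0,\cdot)$ satisfy $\LS(C)$. For every $N$, $\mu^N$ satisfies $\mathcal T_2(C)$ and $\mathcal T_1(CN)$. Every Euclidean $1$-Lipschitz function $F$ of the trajectory satisfies
\begin{equation}\label{eq:free}
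\mu^N\big[|F-\mu^NF|>\epsilon\big]\le2e^{-\epsilon^2/2C}.
\end{equation}
Moreover, \eqref{eq:conc} holds with $K$ independent of $N$, $\epsilon$ and $r$.
\end{corollary}

\begin{proof}
All claims but the last follow from (F3) and by taking marginals. The time average of $r$ is $N^{-1/2}$-Lipschitz. Since $|r-r(0)|\le CW$, its mean is within $C'/N$ of $\pi(r)$ by (F4). If $N\epsilon^2\le K\log2$, then \eqref{eq:conc} is trivial. Otherwise $\epsilon\ge2C'/N$, provided $K$ is large, and \eqref{eq:free} bounds the probability by $2e^{-N\epsilon^2/8C}$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:free} applies to each singular value of the data matrix $[x_1,\dots,x_N]$, and to the square root of the cost $\sum_t|x_t|^2$. Their fluctuations are therefore $O(1)$. The inequality $\mathcal T_1(CN)$, applied to these functions, gives only $O(\sqrt N)$.
\end{remark}

\subsection{Application to Switched and Neural Network Systems}

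\paragraph{Model specifications.}
Consider
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t)+\xi_t,\qquad\xi_t\sim\mathcal N(0,I_n)\ \text{i.i.d.},
\end{equation}
where $f$ is Borel and $|f(x)|\le L(1+|x|)$. Suppose that $\{|x|\ge L\}$ is covered by finitely many disjoint Borel sets $\mathcal M_j$, each star-shaped about a point $o_j$, and that
\begin{equation}\label{eq:star}
\big|f\big(x-s(x-o_j)\big)-(1-s)f(x)\big|\le Ls
\qquad(x\in\mathcal M_j,\ |x|\ge L,\ 0\le s\le\tfrac12).
\end{equation}
Among maps of linear growth, this includes the following, as well as their bounded modifications on bounded sets.
\begin{itemize}
\item Maps that are affine on each of finitely many convex cells, continuous or not. Polyhedral SLDSs and linear plants under saturated or ReLU feedback are of this kind.
\item Positively homogeneous maps, such as SLDSs whose regions are arbitrary Borel cones.
\item $C^1$ maps for which $Df(x)x-f(x)$ is bounded, as one sees by differentiating $f(sx)/s$. By induction on the layers, this covers feedforward networks with tanh or softplus activations.
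\end{itemize}

\begin{lemma}\label{lm:reg}
Under \eqref{eq:star}, the kernel of \eqref{eq:sys} is regular.
\end{lemma}

\begin{proof}
We have $U(x,y)=\frac12|y-f(x)|^2+\frac n2\log2\pi$, so (R1) holds. Take a smooth $\psi:\R^n\to[0,1]$ that vanishes on $\{|x|\le L\}$ and equals $1$ outside a larger ball. Put $\Phi_h(x)=x-h\psi(x)(x-o_j)$ on $\mathcal M_j$, and $\Phi_h(x)=x$ outside these sets. For small $h$, each of these formulas defines a diffeomorphism of $\R^n$ with Jacobian at least $1-Ch$, and $\Phi_h$ maps each $\mathcal M_j$ into itself. This gives (R2).

Uniformly in $x$, we have $\Phi_h(x)=(1-h)x+O(h)$ and $f(\Phi_hx)=(1-h)f(x)+O(h)$. Therefore, for $i,j\in\{0,1\}$,
\[
\Phi_h^jy-f(\Phi_h^ix)=(1-h)(y-f(x))+h\zeta,\qquad|\zeta|\le C\big(1+(1-i)|x|+(1-j)|y|\big).
\]
Convexity of $|\cdot|^2$ gives (R3).
\end{proof}

For \eqref{eq:sys}, the energy bound \eqref{eq:E} says that the deterministic system $z_t=f(z_{t-1})+e_t$ has \emph{finite $\ell^2$ gain}, with a bias allowed at each step:
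\begin{equation}\label{eq:gain}
\sum_{t=1}^k|z_t|^2\le C\Big(|z_0|^2+\sum_{t=1}^k|e_t|^2+k\Big)\qquad\text{for all }k,\ z_0,\ (e_t).
\end{equation}
This holds if $|f(x)|\le\gamma|x|+L$ with $\gamma<1$, because then $|z_t|^2\le\gamma|z_{t-1}|^2+(L+|e_t|)^2/(1-\gamma)$. So Theorem~\ref{th:main} applies to the SLDSs of \cite{NP} whenever their unbounded regions are convex sets or cones.

\begin{remark}[No uniform T-E constant is needed]
Let $p=\sum_iq_ip_i$ be a finite mixture, with fixed positive weights, of regular kernels that share the maps $\Phi_h$. Then $p$ is regular: (R1) is immediate, and (R3) follows from $\sum_iq_ip_i^{1-h}\ge(\min_iq_i)^hp^{1-h}$. Thus Corollary~\ref{co:conc} applies to $x_{t+1}=\pm x_t/2+\xi_t$ on $\R$, with independent fair signs. Here $P(x,\cdot)$ has variance $1+x^2/4$, so its T-E constant is unbounded. This shows that the uniform T-E condition can be relaxed, as asked at the end of \cite{NP}. It also shows that our constant must depend on $x_0$.
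\end{remark}

\subsection{Stability is Necessary and Sufficient for Piecewise Affine Systems}

\begin{theorem}\label{th:iff}
Let $f$ be affine on each cell of a finite partition of $\R^n$ into convex Borel sets with nonempty interior. For the system \eqref{eq:sys} started at $0$, the following are equivalent, with all constants independent of $N$.
\begin{enumerate}
\item[(i)] The gain bound \eqref{eq:gain} holds.
\item[(ii)] There is an exponential Lyapunov function \eqref{eq:V}.
\item[(iii)] $\mu^N$ satisfies $\LS(C)$.
\item[(iv)] $\mu^N$ satisfies $\mathcal T_2(C)$.
\item[(v)] $\mu^N$ satisfies $\mathcal T_1(CN)$.
\item[(vi)] Inequality \eqref{eq:conc} holds for the single reward $r(x)=|x|$, with some finite constant in place of $\pi(r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lm:lyap} and~\ref{lm:reg}, Theorem~\ref{th:main} and Corollary~\ref{co:conc}, (i) implies all the other statements. Also (iii)$\Rightarrow$(iv)$\Rightarrow$(v). Put $S_N=\sum_{t=1}^N|x_t|$. We claim that each of (ii), (v) and (vi) implies
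\begin{equation}\label{eq:tail}
\Pb_0(S_N\ge u)\le\exp\big(CN-cu^2/N\big)\qquad(u\ge0,\ N\ge1).
\end{equation}
For (vi) this is immediate. For (ii), iterating \eqref{eq:V} gives $\E_0\exp(c\sum_{t\le N}|x_t|^2)\le e^{CN}$, and $S_N^2\le N\sum_t|x_t|^2$. For (v), condition $\mu^N$ on the event that all $|x_t|\le1$. The conditioned law has relative entropy at most $CN$, so $\mathcal T_1(CN)$ gives $\E_0S_N\le CN$. Then (F3) gives \eqref{eq:tail}.

It remains to deduce (i) from \eqref{eq:tail}. Each cell $\mathcal M_j$ contains a ball $\mathcal B_j$. For $z\in\mathcal M_j$, set $s=1/(1+|z|)$ and $T(z)=(1-s)z+s\mathcal B_j\subset\mathcal M_j$. This set has volume at least $c(1+|z|)^{-n}$. For $x\in T(z)$, both $|x-z|$ and $|f(x)-f(z)|$ are at most $C$. Given a deterministic path, put
\[
A=|z_0|^2+\sum_{t=1}^N|e_t|^2+N,\qquad S=\sum_{t=1}^N|z_t| .
\]
With probability at least $e^{-CA-nS}$, the chain started at $0$ satisfies $x_t\in T(z_t)$ for $1\le t\le N$. On this event $S_N\ge S-CN$. Comparison with \eqref{eq:tail} gives $(S-CN)_+^2\le CN(A+S)$, and hence $S^2\le C_3NA$ for some constant $C_3$. Fix $N\ge2C_3$. Then every path of length $N$ satisfies
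\begin{equation}\label{eq:win}
\min_{1\le t\le N}|z_t|^2\le A/2,\qquad\sum_{t=1}^N|z_t|^2\le C_3NA .
\end{equation}

Now take a path of any length $k$, and extend it with zero inputs. Put $t_0=0$, and let $t_{i+1}$ minimize $|z_t|$ over the window $t_i<t\le t_i+N$. Let $A_i$ be the quantity $A$ for this window, with initial state $z_{t_i}$. There are at most $k$ windows with $t_i<k$. They cover $\{1,\dots,k\}$, and each time lies in at most $N$ of them. Summing over these windows and using the first bound in \eqref{eq:win},
\[
\sum_iA_i\le|z_0|^2+\frac12\sum_iA_i+N\sum_{t=1}^k|e_t|^2+Nk .
\]
The second bound in \eqref{eq:win} now gives \eqref{eq:gain}.
\end{proof}

\subsection{Regularity Cannot Be Dropped}

Both examples below are scalar systems \eqref{eq:sys} started at $0$. Both satisfy \eqref{eq:pb}, and they satisfy \eqref{eq:L} because $|f(x)|\le|x|/2+2$.

\begin{proposition}\label{pr:cx}
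(a) For $f(x)=2\sin x$, the log-Sobolev constant of $\mu^N$ is at least $c\,2^N/N^2$ for large $N$.

(b) For the two-mode SLDS $f(x)=(-1)^{\lfloor x\rfloor}x/2$, the law $\mu^2$ satisfies no Poincar\'e inequality, and hence neither $\mathcal T_2$ nor $\LS$.
\end{proposition}

\begin{proof}
(a) Let $H(x)=\frac12\sum_t(x_t-2\sin x_{t-1})^2$ and $z_t=2\pi\,2^{N-t}$ for $1\le t\le N$. Then $\partial_tH(z)=z_t-2z_{t+1}=0$ for $t<N$, and $\partial_NH(z)=2\pi$. Within distance $1$ of $z$, the Hessian is tridiagonal with entries $O(2^N)$. Hence $|H-H(z)|\le C$ on the ball $\mathcal B$ of radius $\rho=2^{-N/2}$ about $z$.

Take $g=(1-|x-z|/\rho)_+$, which is admissible by approximation. The Lebesgue average of $g^2$ on $\mathcal B$ is $2/((N+1)(N+2))$. So $\mu^N(|\nabla g|^2)\le CN^22^N\mu^N(g^2)$. On the other hand, Jensen's inequality gives
\[
\frac{\Ent_{\mu^N}(g^2)}{\mu^N(g^2)}\ge\log\frac1{\mu^N(\mathcal B)}\ge H(z)-C\ge c\,4^N .
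\]

(b) Take smooth $\varphi,\psi:\R\to[0,1]$ such that $\varphi=1$ on $[0,1]$, $\varphi=0$ outside $[-\frac12,\frac32]$, $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. For a large even integer $j$, let $g=\varphi(x_1-j)\psi(x_2)$. Then $\Var_{\mu^2}(g)\ge ce^{-(j+1)^2/2}$. Wherever $\nabla g\ne0$, we have $x_1\ge j-\frac12$ and $|x_2-f(x_1)|\ge j/2-2$. So
\[
\mu^2(|\nabla g|^2)\le Ce^{-(j-1/2)^2/2-(j/2-2)^2/2}=o\big(\Var_{\mu^2}(g)\big)\qquad(j\to\infty).\qedhere
\]
\end{proof}

\section{Conclusion and discussion}\label{sec:end}

\emph{For regular kernels, Lyapunov stability can replace contraction.} It yields a horizon-free log-Sobolev inequality, and with it Gaussian concentration from one trajectory. \emph{For piecewise affine systems, one reward decides the matter.} Gaussian concentration of the time average of $|x|$ already forces dimension-free concentration of every Lipschitz function of the path.

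The results have two limitations. First, our constants depend on the state dimension and are far larger than those available under contraction; we have not tried to optimize them. Second, the theorem does not cover all Harris chains satisfying \eqref{eq:L}, nor all nonlinear contractions. Proposition~\ref{pr:cx} shows that the first extension is impossible for the log-Sobolev inequality. The maps $\Phi_h$ enter the proof only through \eqref{eq:pb} and \eqref{eq:hardy}, so any other proof of those two bounds extends the theorem. An exact criterion for general Borel dynamics remains open.

\begin{thebibliography}{99}\small
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BB} G. Blower and F. Bolley. Concentration of measure on product spaces with applications to Markov processes. \emph{Studia Math.} 175, 2006. arXiv:math/0505536.
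\bibitem{BoGL} S. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.} 80, 2001.
\bibitem{BG} S. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1999.
\bibitem{BV} F. Bolley and C. Villani. Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities. \emph{Ann. Fac. Sci. Toulouse} 14, 2005.
\bibitem{CGW} P. Cattiaux, A. Guillin and L. Wu. A note on Talagrand's transportation inequality and logarithmic Sobolev inequality. \emph{Probab. Theory Related Fields} 148, 2010.
\bibitem{Cesi} F. Cesi. Quasi-factorization of the entropy and logarithmic Sobolev inequalities for Gibbs random fields. \emph{Probab. Theory Related Fields} 120, 2001.
\bibitem{DPP} P. Dai Pra, A. M. Paganoni and G. Posta. Entropy inequalities for unbounded spin systems. \emph{Ann. Probab.} 30, 2002.
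\bibitem{DG} J. Dedecker and S. Gou\"ezel. Subgaussian concentration inequalities for geometrically ergodic Markov chains. arXiv:1412.1794.
\bibitem{DGW} H. Djellout, A. Guillin and L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. \emph{Ann. Probab.} 32, 2004.
\bibitem{HM} M. Hairer and J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 2011.
\bibitem{HLMV} A. Havet, M. Lerasle, E. Moulines and E. Vernet. A quantitative McDiarmid's inequality for geometrically ergodic Markov chains. arXiv:1907.02809.
\bibitem{HZ} W. Hebisch and B. Zegarlinski. Coercive inequalities on metric measure spaces. \emph{J. Funct. Anal.} 258, 2010.
\bibitem{KM} I. Kontoyiannis and S. Meyn. Large deviations asymptotics and the spectral theory of multiplicatively regular Markov processes. \emph{Electron. J. Probab.} 10, 2005.
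\bibitem{Mon} P. Monmarch\'e. Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity. arXiv:2603.00773.
\bibitem{NP} M. A. Naeem and M. Pajic. Transportation-inequalities, Lyapunov stability and sampling for dynamical systems on continuous state space. arXiv preprint, May 2022.
\bibitem{NP2} M. A. Naeem and M. Pajic. Concentration phenomenon for random dynamical systems: an operator theoretic approach. arXiv:2212.03670.
\bibitem{Num} E. Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 1978.
\bibitem{OAI} OpenAI. A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures. Preprint, github.com/openai/math, 2026.
\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
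\bibitem{Pap} I. Papageorgiou. The logarithmic Sobolev inequality for Gibbs measures on infinite product of Heisenberg groups. arXiv:0901.1482.
\bibitem{Rue} D. Ruelle. Probability estimates for continuous spin systems. \emph{Comm. Math. Phys.} 50, 1976.
\bibitem{Sam} P.-M. Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. \emph{Ann. Probab.} 28, 2000.
\bibitem{WW} N.-Y. Wang and L. Wu. Transport-information inequalities for Markov chains. \emph{Ann. Appl. Probab.} 30, 2020.
\bibitem{Zeg} B. Zegarlinski. The strong decay to equilibrium for the stochastic dynamics of unbounded spin systems on a lattice. \emph{Comm. Math. Phys.} 175, 1996.
\end{thebibliography}

\end{document}
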